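\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Tlo}{T^{\rm lo}_{n,\nu}}
\newcommand{\Thi}{T^{\rm hi}_{n,\nu}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Asymptotics for the Wilcoxon $U$-statistic with estimated center when its degree grows at an arbitrary rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

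\begin{abstract}
In a random sample of size $n$, the proportion of $\nu$-element subsets whose average exceeds the sample mean is a $U$-statistic of degree $\nu$ with an estimated nuisance parameter. For $\nu=2$, it is the Wilcoxon statistic for symmetry about an unknown center. Its limiting behavior is determined here for every sequence of degrees $\nu\to\infty$ with $\nu<n/2$, assuming a finite variance and a mild smoothness condition. If the sixth moment is finite, the fluctuations have exact order $(n-2\nu)/\{n\sqrt{\nu(n-\nu)}\}$, which can be as small as $n^{-2}$, and they reproduce those of the sample skewness simultaneously for all large degrees. Otherwise, a necessary and sufficient condition for asymptotic normality is given. It holds for all sequences of degrees if and only if the cube of an observation is attracted to the normal law. For symmetric tails of index $\beta\in(2,6)$, the limit is Gaussian for degrees of smaller order than $n^{2/\beta}$, stable of index $\beta/3$ for degrees of larger order, and an explicit infinitely divisible law at the threshold. Local alternatives are also treated.
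\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

The sign and Wilcoxon statistics are the classical tools for testing symmetry about a known point. When the center is unknown and is replaced by the sample mean, their limiting variances change; see Gastwirth \cite{Gas} and Antille et al.\ \cite{AKZ}. The general theory of $U$-statistics with estimated parameters was developed by Randles \cite{Ran} in the non-degenerate case and, in the degenerate case, by de Wet and Randles \cite{dWR} and Cupari\'c et al.\ \cite{CMO}. Desgagn\'e, Genest and Ouimet \cite{DGO} extended Randles' results to multivariate kernels and to local alternatives. In all of these papers, the degree is fixed.

The second example in \cite{DGO} concerns the proportion of pairs of observations whose average exceeds the sample mean. For normal data, estimating the center lowers the asymptotic variance from $1/3$ to $1/3-1/\pi$, a drop of more than $95\%$. If pairs are replaced by subsets of size $\nu$, the variance becomes $\nu^2\{\arcsin(1/\nu)-1/\nu\}/(2\pi)$ instead of $\nu^2\arcsin(1/\nu)/(2\pi)$, so that only a fraction of about $1/(6\nu^2)$ survives. It is then natural to ask what is left of the statistic when $\nu$ grows with the sample size $n$, and how fast $\nu$ may grow before asymptotic normality is lost.

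Central limit theorems for $U$-statistics of growing degree were obtained by Peng et al.\ \cite{PCM} and DiCiccio and Romano \cite{DR}, among others; see \cite{Gen} for recent work on kernels that depend on $n$. Minsker \cite{Min} studied kernels that are functions of subsample averages, as they are here. The approach in \cite{PCM,DR,Min} is to show, for $\nu=o(n)$, that the error of the H\'ajek projection is of smaller order than the projection. This is not enough for the present question, because estimation cancels the projection to leading order.

The closest results come from finite population sampling. Given the data, the statistic is the value at zero of the distribution function of a sum drawn without replacement, up to sign and centering. Erd\H{o}s and R\'enyi \cite{ER} proved a central limit theorem for such sums, and Edgeworth expansions were derived by Robinson \cite{Rob}, Bickel and van Zwet \cite{BvZ}, and Babu and Singh \cite{BS}; see Wu \cite{Wu} for their use in the jackknife. The first correction term is a multiple of the sample skewness. With enough moments, a two-term expansion thus identifies the fluctuations when both $\nu$ and $n-2\nu$ are of order $n$. However, the remainders are powers of $1/\nu$. They exceed the fluctuations when $\nu$ grows slowly, and they do not shrink with $n-2\nu$, as the statistic does. The same count is also the subject of the Manickam--Mikl\'os--Singhi problem \cite{MS,AHS,FC}, which asks for its minimum over all data sets rather than for its distribution.

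This paper determines the limiting behavior of the statistic for all diverging degrees, with no moment assumption beyond the variance. With six moments, a single Gaussian variable describes all large degrees at once (Theorem~\ref{thm:1}). Without them, the statistic has the same limit laws as an explicit sum of independent terms (Theorem~\ref{thm:2}). This yields the exact condition under which the degree may grow freely (Corollary~\ref{cor:2}) and the critical degree for power tails (Proposition~\ref{prp:2}). The proofs start from the integral formula of Erd\H{o}s and R\'enyi \cite{ER}, but use it to approximate the gradient of a smoothed version of the statistic, instead of the statistic itself. An inequality of Efron--Stein type \cite{ES} then turns a small relative error on the gradient into a small relative error on the fluctuations.

Notation and assumptions are given in Sections~\ref{sec:2} and~\ref{sec:3}. The main results appear in Section~\ref{sec:4} and are illustrated in Section~\ref{sec:5} with skew-normal alternatives and heavy-tailed data. Section~\ref{sec:6} contains a short discussion. The proofs are in Section~\ref{sec:7}, and they rely on three lemmas established in \ref{app:A}.

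\section{Statement of the problem and notation}\label{sec:2}

Let $X,X_1,\ldots,X_n$ be independent and identically distributed (iid) with continuous distribution function $F$, mean $\mu$ and variance $\sigma^2$. Write $Z=(X-\mu)/\sigma$ and $Z_i=(X_i-\mu)/\sigma$. The null hypothesis is
\[
\mathcal{H}_0: F \text{ is symmetric about the unknown point } \mu .
\]
It is only assumed where this is stated. For $1\le\nu<n$, consider
\[
U_{n,\nu}=\binom{n}{\nu}^{-1}\sum_{i_1<\cdots<i_\nu}\ind_{\{X_{i_1}+\cdots+X_{i_\nu}\ge\nu\bar X_n\}}-\frac12 ,
\]
where $\bar X_n$ is the sample mean. The statistic in \cite[Section~5.2]{DGO} is $U_{n,2}$. Passing to complements shows that $U_{n,n-\nu}=-U_{n,\nu}$ almost surely. In particular $U_{n,n/2}=0$, and it suffices to consider $\nu<n/2$. A sequence $\nu=\nu_n$ is called \emph{admissible} if $\nu_n\to\infty$ and $\nu_n<n/2$. Set
\[
p=\nu/n,\quad q=1-p,\quad \Delta=q-p,\quad N=npq\in[\nu/2,\nu],
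\]
and rescale the statistic as
\[
T_{n,\nu}=-\frac{6\sqrt{2\pi N}}{\Delta}\,U_{n,\nu}=-\frac{6\sqrt{2\pi n\nu(n-\nu)}}{n-2\nu}\,U_{n,\nu}.
\]
The skewness $\EE(Z^3)$ is denoted by $\gamma$ when it exists, and the sample skewness is
\[
\hat\gamma_n=\frac{n^{-1}\sum_{i}(X_i-\bar X_n)^3}{\{n^{-1}\sum_{i}(X_i-\bar X_n)^2\}^{3/2}}.
\]

The influence of one observation will be described by the odd increasing functions
\[
\tau_\rho(z)=6\rho\int_0^z\big\{1-e^{-s^2/(2\rho)}\big\}\,\rd s,\quad\rho\in(0,\infty),\qquad\tau_\infty(z)=z^3 .
\]
One has $\tau_\rho(z)=\rho^{3/2}\tau_1(z/\sqrt\rho)$. Because $(1-e^{-x})/x$ is decreasing, the ratio $\tau_\rho(z)/z^3$ decreases from $1$ to $0$ on $(0,\infty)$ when $\rho<\infty$. Moreover, $\tau_\rho'(s)/\min(s^2,\rho)\in[2,6]$, so that
\begin{equation}\label{eq:tau}
\tfrac23\,|z|\min(z^2,\rho)\le|\tau_\rho(z)|\le6\,|z|\min(z^2,\rho).
\end{equation}

Weak convergence is denoted by $\rightsquigarrow$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. A sequence $W_n$ is called \emph{asymptotically normal} if $(W_n-b_n)/d_n\rightsquigarrow\mathcal{N}(0,1)$ for some constants $b_n\in\R$ and $d_n>0$.

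\section{Assumptions}\label{sec:3}

Two conditions are imposed throughout.
\begin{enumerate}[label=A\arabic*]\setlength\itemsep{0em}
\item The variance $\sigma^2$ is finite and positive.\label{ass:1}
\item The characteristic function $\varphi$ of $Z$ satisfies $\int_\R|\varphi(t)|^{r_0}\,\rd t<\infty$ for some $r_0\ge1$.\label{ass:2}
\end{enumerate}
Assumption~\ref{ass:2} is the usual condition in the local limit theorem for densities. It holds if $F$ has a square-integrable density, as is customary for the Wilcoxon statistic. It implies that $\varphi$ vanishes at infinity. Hence $F$ is continuous and $\sup_{|t|\ge\varepsilon}|\varphi(t)|<1$ for every $\varepsilon>0$.

\section{Asymptotic distribution of the \texorpdfstring{$U$}{U}-statistic}\label{sec:4}

The first result covers distributions with six moments. It is uniform in the degree.

\begin{thm}\label{thm:1}
Assume \ref{ass:1}, \ref{ass:2} and $\EE(Z^6)<\infty$, and let $(K_n)$ be any admissible sequence. There are constants $b_{n,\nu}$ with $\max_{K_n\le\nu<n/2}|b_{n,\nu}|\to0$ such that
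\begin{equation}\label{eq:uniform}
\max_{K_n\le\nu<n/2}\sqrt n\,\big|T_{n,\nu}-\hat\gamma_n-b_{n,\nu}\big|\stackrel{\PP}{\longrightarrow}0 .
\end{equation}
Under $\mathcal{H}_0$, one can take $b_{n,\nu}=0$. In particular, for every admissible sequence of degrees,
\[
\sqrt n\,(T_{n,\nu}-\gamma-b_{n,\nu})\rightsquigarrow\mathcal{N}(0,\Sigma),\qquad\Sigma=\Var\big(Z^3-3Z-3\gamma Z^2/2\big)>0 .
\]
\end{thm}

\begin{rem}\upshape
The fluctuations of $U_{n,\nu}$ are thus of order $(n\nu)^{-1/2}$ when $\nu\le n/3$, and of order $n^{-2}$ when $n-2\nu$ stays bounded. The situation is quite different when the true center is used. If $\nu/n\to p_0\in(0,1/2]$, the theorem of Erd\H{o}s and R\'enyi \cite{ER} shows that the statistic with $\mu$ in place of $\bar X_n$ converges weakly, without any rescaling, to $\Phi[\{p_0/(1-p_0)\}^{1/2}G]-1/2$ with $G\sim\mathcal{N}(0,1)$. In this range, it is the estimation of the center that makes the limit Gaussian.
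\end{rem}

\begin{rem}\upshape
Under $\mathcal{H}_0$, the degree may be selected from the data in any way within $[K_n,n/2)$ without affecting the limit law of $\sqrt n\,T_{n,\nu}$. Furthermore, with probability tending to $1$, all the statistics $U_{n,\nu}$ in this range have the same sign, opposite to that of $\hat\gamma_n$.
\end{rem}

Next, consider local alternatives $\mathcal{H}_{1,n}(h):X_1,\ldots,X_n\sim F_n$, where, for a measurable function $h$,
\begin{equation}\label{eq:local}
\int\Big\{\sqrt n\,\big(\rd F_n^{1/2}-\rd F^{1/2}\big)-\tfrac12\,h\,\rd F^{1/2}\Big\}^2\longrightarrow0 .
\end{equation}

\begin{cor}\label{cor:1}
Let $F$ satisfy $\mathcal{H}_0$ and the conditions of Theorem~\ref{thm:1}. Under $\mathcal{H}_{1,n}(h)$, relation \eqref{eq:uniform} holds with $b_{n,\nu}=0$, and $\sqrt n\,T_{n,\nu}\rightsquigarrow\mathcal{N}[\EE\{(Z^3-3Z)h(X)\},\Sigma]$ for every admissible sequence, the expectation being taken under $F$.
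\end{cor}

When the sixth moment is infinite, the answer depends on the degree. Let $L_n=\sum_{j=1}^n\tau_N(Z_j)$, and let $s_n>0$ be the solution of
\[
n\,\EE\big[\min\{\tau_N(Z)^2/s_n^2,1\}\big]=1 .
\]

\begin{thm}\label{thm:2}
Assume \ref{ass:1}, \ref{ass:2} and $\EE(Z^6)=\infty$, and let $\nu=\nu_n$ be admissible.
\begin{itemize}\setlength\itemsep{0em}
\item[\upshape(a)] Let $d_n>0$. If either $(nT_{n,\nu}-b_n)/d_n$ or $(L_n-b_n)/d_n$ is tight for some constants $b_n$, then
\[
nT_{n,\nu}=L_n+b_n'+o_{\PP}(d_n)
\]
for some constants $b_n'$, which can be taken to be $0$ under $\mathcal{H}_0$.
\item[\upshape(b)] The statistic $U_{n,\nu}$ is asymptotically normal if and only if
\begin{equation}\label{eq:criterion}
n\,\PP\{|\tau_N(Z)|>\varepsilon s_n\}\longrightarrow0\quad\text{for every }\varepsilon>0 .
\end{equation}
In that case, $(nT_{n,\nu}-b_n)/s_n\rightsquigarrow\mathcal{N}(0,1)$ for some constants $b_n$, which can be taken to be $0$ under $\mathcal{H}_0$.
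\end{itemize}
\end{thm}

Together, the two theorems identify the distributions for which no restriction on the degree is needed.

\begin{cor}\label{cor:2}
Under \ref{ass:1} and \ref{ass:2}, the following statements are equivalent:
\begin{itemize}\setlength\itemsep{0em}
\item[\upshape(i)] $U_{n,\nu}$ is asymptotically normal for every admissible sequence;
\item[\upshape(ii)] $U_{n,\nu}$ is asymptotically normal for some admissible sequence with $\liminf\nu_n/n>0$;
\item[\upshape(iii)] $\ell(y)=\EE(Z^6\ind_{\{|Z|\le y\}})$ is slowly varying at infinity, i.e., $Z^3$ is in the domain of attraction of the normal law.
\end{itemize}
\end{cor}

\section{Examples}\label{sec:5}

\subsection{Example~1: Testing normality against skew-normal alternatives}

Let $F$ be normal, and let the alternatives be skew-normal with density $2\phi(x)\Phi(\alpha x)$, up to location and scale. Proposition~3 of \cite{DGO} states that the test based on $U_{n,2}$ has trivial limiting power when $\alpha$ is of order $n^{-1/2}$. The detection boundary in this model is known to be $n^{-1/6}$; see Hallin and Ley \cite{HL}. At that scale, the degrees compare as follows.

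\begin{prp}\label{prp:1}
Let $\alpha=\delta n^{-1/6}$ with $\delta\in\R$ fixed, and set $\lambda_\delta=(4-\pi)^2\delta^6/(3\pi^3)$. For every admissible sequence, $nT_{n,\nu}^2/6\rightsquigarrow\chi_1^2(\lambda_\delta)$. For fixed $\nu\ge2$,
\[
\frac{2\pi n\,U_{n,\nu}^2}{\nu^2\{\arcsin(1/\nu)-1/\nu\}}\rightsquigarrow\chi_1^2(e_\nu\lambda_\delta),\qquad e_\nu=\frac{1}{6\nu^3\{\arcsin(1/\nu)-1/\nu\}} .
\]
\end{prp}

The efficiency $e_\nu$ increases to $1$, starting from $e_2=1/\{8(\pi-3)\}\approx0.883$ and $e_3\approx0.949$. Every diverging degree gives the power of the score test for these alternatives, even when $\nu=(n-1)/2$.

\subsection{Example~2: The critical degree for heavy-tailed data}

The next result applies, e.g., to the Student distribution with $\beta\in(2,6)$ degrees of freedom. For $\beta\ge6$, Corollary~\ref{cor:2} gives asymptotic normality for every admissible sequence.

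\begin{prp}\label{prp:2}
Assume \ref{ass:1}, \ref{ass:2} and $\mathcal{H}_0$, and suppose that $\PP(|Z|>y)\sim c_0y^{-\beta}$ as $y\to\infty$, with $c_0>0$ and $\beta\in(2,6)$. Let $u_n=(c_0n)^{1/\beta}$, and let $\nu$ be admissible with $\nu/u_n^2\to\rho\in[0,\infty]$. If $\rho=0$, then
\[
\sqrt n\,\nu^{(\beta-6)/4}\,T_{n,\nu}\rightsquigarrow\mathcal{N}\Big(0,\;c_0\int_0^\infty\tau_1(y)^2\,\beta y^{-\beta-1}\,\rd y\Big).
\]
If $\rho\in(0,\infty]$, then $nT_{n,\nu}/u_n^3$ converges weakly to the law with characteristic function
\begin{equation}\label{eq:id}
t\mapsto\exp\Big[-\int_0^\infty\big[1-\cos\{t\,\tau_\rho(y)\}\big]\,\beta y^{-\beta-1}\,\rd y\Big],
\end{equation}
which is symmetric stable of index $\beta/3$ when $\rho=\infty$. For an arbitrary admissible sequence, $U_{n,\nu}$ is asymptotically normal if and only if $\nu=o(n^{2/\beta})$.
\end{prp}

The transition occurs when the largest observation, of order $n^{1/\beta}$, is comparable to the standard deviation $\sqrt\nu$ of a subset sum.

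\section{Discussion}\label{sec:6}

Once the center is estimated, the degree acts as a truncation level. Observations smaller than $\sqrt\nu$ enter through their cube, as in the sample skewness, and larger ones enter only linearly. Raising the degree therefore gains efficiency at the normal distribution and loses protection against heavy tails. Propositions~\ref{prp:1} and~\ref{prp:2} quantify the two effects.

Several questions are not settled here. Infinite variances and lattice distributions are excluded by the assumptions. For asymmetric $F$, the centering constants are not given in closed form. It would also be of interest to treat other pairs of kernels and estimators, for which no product formula such as \eqref{eq:ER} below is available.

\section{Proofs of the main results}\label{sec:7}

By invariance, one may take $\mu=0$ and $\sigma=1$. The letters $c$ and $C$ denote positive constants that depend only on $F$ and may change from line to line.

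Fix two disjoint compact intervals $I_1,I_2$ of positive probability, a number $t_0\in(0,1]$ such that $t_0|z|\le1$ on $I_1\cup I_2$, and $\pi_0=\min_k\PP(Z\in I_k)^2/2$. Call $\bb x\in\R^n$ \emph{spread} if each of $I_1$ and $I_2$ contains at least $\pi_0n$ of its coordinates. For a set $A$ of $\nu$ indices, let
\[
S_A(\bb x)=\sum_{j\in A}(x_j-\bar x_n)=\sum_{j=1}^n(\ind_{\{j\in A\}}-p)\,x_j .
\]
Recalling that $\mathrm{sign}(s)/2=\pi^{-1}\int_0^\infty\sin(ts)\,\rd t/t$, split $T_{n,\nu}=\Tlo+\Thi$ into low and high frequencies, with
\[
\Tlo(\bb x)=-\frac{6\sqrt{2\pi N}}{\Delta}\binom n\nu^{-1}\sum_{|A|=\nu}\frac1\pi\int_0^{t_0}\frac{\sin\{tS_A(\bb x)\}}{t}\,\rd t .
\]
Lemma~\ref{lem:1} shows that $\Thi$ is negligible, and Lemma~\ref{lem:2} approximates the gradient of $\Tlo$. The errors in the latter are expressed in terms of
\[
a(z)=1+|z|,\quad\omega(z)=1+\min(z^2,N),\quad w(z)=a(z)\,\omega(z),
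\]
and, with $m_k=n^{-1}\sum_lx_l^k$ and $a_l=a(x_l)$,
\[
\zeta(\bb x)=|m_1|+|m_2-1|+|m_3-\gamma|,\qquad
\eta(\bb x)=\min\Big\{1,\;|m_1|+|m_2-1|+\frac1n\sum_{l=1}^na_l^2\min\Big(1,\frac{a_l}{\sqrt N}\Big)+\max_l\frac{a_l^2}n\Big\}^{1/2}.
\]

Both theorems are proved by symmetrization. Let $Z_j^+,Z_j^-$, $1\le j\le n$, be $2n$ independent copies of $Z$, and let $\bb\xi$ be an independent vector of iid uniform signs. Then $\bb Z=(Z_j^{\xi_j})_j$ and $\bb Z'=(Z_j^{-\xi_j})_j$ are two independent samples. Let $\|\cdot\|_k$ be the $L^k$ norm with respect to $\bb\xi$ alone. For a function $Q$ on $\R^n$, let $\nabla_jQ$ be the change in $Q(\bb Z)$ when its $j$th argument is moved from $Z_j^-$ to $Z_j^+$. For each fixed $k\ge2$,
\begin{equation}\label{eq:ES}
\|Q(\bb Z)-Q(\bb Z')\|_k\le C_k\Big(\sum_{j=1}^n\|\nabla_jQ\|_k^2\Big)^{1/2}.
\end{equation}
Indeed, $Q(\bb Z)$ and $Q(\bb Z')$ have the same law given the pairs, and the $j$th martingale difference of $Q(\bb Z)$ is $\xi_j/2$ times a conditional expectation of $\nabla_jQ$. Thus \eqref{eq:ES} follows from the inequalities of Burkholder and Minkowski. Two elementary facts will also be used. First, by the choice of $\pi_0$, the event $\Omega_n$ that $\bb Z$ is spread for all $2^n$ values of $\bb\xi$ has probability tending to $1$. Second, if $g\ge0$ is even and nondecreasing on $[0,\infty)$, then
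\begin{equation}\label{eq:segment}
\Big|\int_{Z_j^-}^{Z_j^+}g(z)\,\rd z\Big|\le a(Z_j^+)g(Z_j^+)+a(Z_j^-)g(Z_j^-).
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
All maxima and sums over $\nu$ range over $K_n\le\nu<n/2$. Let $\psi(z)=z^3-3z-3\gamma z^2/2$, $\Lambda=2\,\EE\{a(Z)^6\}+1$ and
\[
Q_\nu(\bb x)=\Tlo(\bb x)-\frac1n\sum_{j=1}^n\{\tau_N(x_j)-3x_j-3\gamma x_j^2/2\}.
\]
Consider the event on which $\Omega_n$ occurs, $\sum_{j,\pm}a(Z_j^\pm)^6\le\Lambda n$, and the first three moments of the pooled sample of size $2n$ are within $n^{-1/4}$ of $0$, $1$ and $\gamma$. It does not involve $\bb\xi$, and its probability tends to $1$. On this event, Khintchine's inequality gives $\|\zeta(\bb Z)\|_8\le Cn^{-1/4}$. By Lemma~\ref{lem:2}(b) and \eqref{eq:segment},
\[
\|\nabla_jQ_\nu\|_{16}\le Cn^{-1}\nu^{-1/8}\{a(Z_j^+)^3+a(Z_j^-)^3\}.
\]
Hence \eqref{eq:ES} yields
\[
\Big\|\max_\nu\sqrt n\,|Q_\nu(\bb Z)-Q_\nu(\bb Z')|\Big\|_{16}^{16}\le C\sum_\nu\nu^{-2}\longrightarrow0 .
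\]
For the high frequencies, Lemma~\ref{lem:1} gives
\[
\EE\Big[\max_\nu n\{\Thi(\bb Z)-\Thi(\bb Z')\}^2\Big]\le C\sum_\nu e^{-c\nu}\longrightarrow0 .
\]

The next step is to replace $\tau_N(z)$ by $z^3$. One has $z^3-\tau_N(z)=z^3J(|z|/\sqrt N)$, where $J(y)=1-\tau_1(y)/y^3$ is a continuous distribution function on $(0,\infty)$. The centered version of $n^{-1/2}\sum_j\{Z_j^3-\tau_N(Z_j)\}$ is therefore
\[
W_\nu=\int_0^\infty M_n(y\sqrt N)\,\rd J(y),\qquad M_n(y)=\frac1{\sqrt n}\sum_{j=1}^n\big\{Z_j^3\ind_{\{|Z_j|>y\}}-\EE(Z^3\ind_{\{|Z|>y\}})\big\}.
\]
After symmetrizing and ordering the terms by $|Z_j|$, Doob's inequality gives $\EE\{\sup_{y\ge y_0}M_n(y)^2\}\le16\,\EE(Z^6\ind_{\{|Z|>y_0\}})$ for all $y_0\ge0$. As $N\ge K_n/2$, it follows that
\[
\max_\nu|W_\nu|\le J(K_n^{-1/4})\sup_{y\ge0}|M_n(y)|+\sup_{y\ge K_n^{1/4}/2}|M_n(y)|\stackrel{\PP}{\longrightarrow}0 .
\]
By the delta method, $\hat\gamma_n-\gamma=n^{-1}\sum_j[\psi(Z_j)-\EE\{\psi(Z)\}]+o_{\PP}(n^{-1/2})$. Combining these four facts, one finds that the vectors $\{\sqrt n\,(T_{n,\nu}-\hat\gamma_n)\}_\nu$ computed from $\bb Z$ and from $\bb Z'$ differ by $o_{\PP}(1)$ in the maximum norm. Lemma~\ref{lem:3} then gives \eqref{eq:uniform}. Under $\mathcal{H}_0$, these vectors have a symmetric law, so that the constants may be taken to be zero. The limit law follows, and $\Sigma>0$ because $F$ is continuous.

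Finally, Lemmas~\ref{lem:1} and~\ref{lem:2}(c) show that $T_{n,\nu}\to\gamma$ in probability along every admissible sequence. Applying this to a sequence that maximizes $|b_{n,\nu}|$ proves that $\max_\nu|b_{n,\nu}|\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
Under \eqref{eq:local}, one has $\EE\{h(X)\}=0$ and $\EE\{h(X)^2\}<\infty$, and the log-likelihood ratio equals $n^{-1/2}\sum_jh(X_j)-\EE\{h(X)^2\}/2+o_{\PP}(1)$ under $F$; see \cite[Lemma~3.10.11]{vdVW}. The alternatives are thus contiguous, so \eqref{eq:uniform} persists. The limit law follows from Le Cam's third lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Write $\langle g\rangle$ for the average of a function $g$ over the $2n$ points $Z_j^\pm$, and set
\[
V_n^2=2n\langle w^2\rangle,\qquad Y_j=\tau_N(Z_j^+)-\tau_N(Z_j^-).
\]
Because $N\to\infty$ and $\EE(Z^6)=\infty$, one has $\langle w^2\rangle\to\infty$ in probability. The first step is to prove that
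\begin{equation}\label{eq:lin}
nT_{n,\nu}(\bb Z)-nT_{n,\nu}(\bb Z')=L_n(\bb Z)-L_n(\bb Z')+o_{\PP}(V_n)=\sum_{j=1}^n\xi_jY_j+o_{\PP}(V_n).
\end{equation}
By Lemma~\ref{lem:1}, the high frequencies contribute $o_{\PP}(\sqrt n)$. By \ref{ass:1}, there is a sequence $\varepsilon_n\to0$ such that $\max_{j,\pm}a(Z_j^\pm)^2\le\varepsilon_nn$ with probability tending to $1$. When this event and $\Omega_n$ occur, Lemma~\ref{lem:2}(a), \eqref{eq:ES} and \eqref{eq:segment} give, for $Q=n\Tlo-L_n$,
\begin{equation}\label{eq:Q}
\|Q(\bb Z)-Q(\bb Z')\|_2^2\le C\big\{\|\eta(\bb Z)\|_2^2+\varepsilon_n^2\big\}V_n^2+Cn\,\langle a\omega\rangle^2\langle a^2\omega\rangle .
\end{equation}
Assumption~\ref{ass:1} implies that $\eta(\bb Z)\to0$ in probability. As $\eta\le1$, the first term on the right is $o_{\PP}(V_n^2)$. For the second, the Cauchy--Schwarz inequality gives, for every $y>0$,
\[
\langle a^2\omega\rangle\le(1+y^2)\langle a^2\rangle+\langle a^2\ind_{\{|\cdot|>y\}}\rangle^{1/2}\langle w^2\rangle^{1/2}.
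\]
Letting $n\to\infty$ and then $y\to\infty$ shows that $\langle a^2\omega\rangle^2=o_{\PP}(\langle w^2\rangle)$. Moreover, $\langle a\omega\rangle^2\le\langle\omega\rangle\langle a^2\omega\rangle$ and $\langle\omega\rangle\le\langle a^2\rangle=O_{\PP}(1)$. The second term in \eqref{eq:Q} is thus $o_{\PP}(V_n^2)$ as well, and \eqref{eq:lin} follows.

The second step is to show that $V_n$ is the true order of the leading term in \eqref{eq:lin}. By \eqref{eq:tau},
\[
V_n^2\le Cn+C\sum_{j=1}^nY_j^2+C\sum_{j=1}^n\min\{\tau_N(Z_j^+)^2,\tau_N(Z_j^-)^2\}.
\]
For any $y>0$, the last sum is at most $ny^6+36\sum_jw(Z_j^+)^2\ind_{\{|Z_j^-|>y\}}$. By independence, the ratio of $\sum_jw(Z_j^+)^2\ind_{\{|Z_j^-|>y\}}$ to $\sum_jw(Z_j^+)^2$ has expectation $\PP(|Z|>y)$. As $n=o_{\PP}(V_n^2)$ and $y$ is arbitrary, one concludes that $V_n^2\le C\sum_jY_j^2$ with probability tending to $1$. Given the pairs, the Paley--Zygmund inequality shows that $|\sum_j\xi_jY_j|\ge(\sum_jY_j^2)^{1/2}/2$ with probability at least $3/16$. Hence, for every $y>0$,
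\[
\tfrac3{16}\,\PP(V_n>yd_n)\le\PP\big\{|nT_{n,\nu}(\bb Z)-nT_{n,\nu}(\bb Z')|\ge cyd_n\big\}+o(1),
\]
and the same holds with $L_n$ in place of $nT_{n,\nu}$. Either tightness assumption in (a) thus implies that $V_n=O_{\PP}(d_n)$. Part (a) now follows from \eqref{eq:lin} and Lemma~\ref{lem:3}, applied to $(nT_{n,\nu}-L_n)/d_n$. Note that necessarily $d_n\to\infty$.

By (a), it suffices to prove (b) for $L_n$. Write $\tau=\tau_N(Z)$, so that $|\tau|\le|Z|^3$ and $\tau\to Z^3$. For $d_n\to\infty$, the normal convergence criterion \cite[Section~26]{GK} states that $(L_n-b_n)/d_n\rightsquigarrow\mathcal{N}(0,1)$ for some $b_n$ if and only if
\begin{equation}\label{eq:GK}
n\,\PP(|\tau|>\varepsilon d_n)\to0\ \text{ for every }\varepsilon>0,\qquad nd_n^{-2}\,\Var(\tau\ind_{\{|\tau|\le d_n\}})\to1 ;
\end{equation}
one can take $b_n=0$ when $\tau$ is symmetric. The variance in \eqref{eq:GK} may be replaced by $v_n=\EE(\tau^2\ind_{\{|\tau|\le d_n\}})$. Indeed, $v_n\to\infty$ by Fatou's lemma, whereas $\EE(|\tau|\ind_{\{|\tau|\le d_n\}})\le y^3+\{v_n\PP(|Z|>y)\}^{1/2}$ for every $y>0$. Now $s_n\to\infty$ by definition, and \eqref{eq:criterion} implies \eqref{eq:GK} with $d_n=s_n$. Conversely, \eqref{eq:GK} implies that $n\,\EE[\min\{\tau^2/(yd_n)^2,1\}]\to y^{-2}$ for every $y>0$. This forces $s_n/d_n\to1$, and \eqref{eq:criterion} follows.
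\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:2}]
If $\EE(Z^6)<\infty$, the three statements hold by Theorem~\ref{thm:1}. Suppose then that $\EE(Z^6)=\infty$. It is clear that (i) implies (ii).

Assume (iii), which is equivalent to $y^6\PP(|Z|>y)/\ell(y)\to0$; see \cite[Section~35]{GK}. For $\varepsilon\in(0,1)$, define $y_n$ by $\tau_N(y_n)=\varepsilon s_n$, so that $y_n^3\ge\varepsilon s_n\to\infty$. Because $\tau_N(z)/z^3$ is decreasing in $|z|$,
\[
s_n^2/n\ge\EE\{\tau_N(Z)^2\ind_{\{|Z|\le y_n\}}\}\ge\varepsilon^2s_n^2\,\ell(y_n)/y_n^6 .
\]
Thus $n\,\PP(|Z|>y_n)\le\varepsilon^{-2}y_n^6\,\PP(|Z|>y_n)/\ell(y_n)\to0$. This is \eqref{eq:criterion}, so (i) holds.

Assume (ii). By \eqref{eq:criterion}, $\max_j|\tau_N(Z_j)|/s_n\to0$ in probability, while $\sum_j\min\{\tau_N(Z_j)^2/s_n^2,1\}$ has mean $1$ and vanishing variance. As $\liminf N/n>0$, one has $\max_jZ_j^2\le N$ with probability tending to $1$. It then follows from \eqref{eq:tau} that $\max_jZ_j^6/\sum_jZ_j^6\to0$ in probability. O'Brien \cite{OB} proved that the ratio of the maximum to the sum of iid positive variables tends to $0$ in probability if and only if their truncated mean is slowly varying. This gives (iii).
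\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:1}]
By invariance, the data can be taken to have the density $f_\alpha$ of the standardized version of $\alpha|G_0|+G_1$, where $G_0$ and $G_1$ are independent standard normal variables. The cumulant of order $k\ge3$ of $f_\alpha$ is $O(|\alpha|^k)$. The third one is $\kappa_3\alpha^3+O(|\alpha|^5)$, where $\kappa_3=\sqrt2\,(4-\pi)/\pi^{3/2}$ is the third cumulant of $|G_0|$.

For $\alpha$ near $0$, each derivative of $f_\alpha(z)/\phi(z)$ with respect to $\alpha$ is bounded by a polynomial in $z$ times $e^{z^2/8}$. Hence $\alpha\mapsto f_\alpha/\phi$ is a smooth map into $L^2(\phi)$. Its inner products with the Hermite polynomials vanish in degrees $1$ and $2$, equal the third cumulant in degree $3$, and are $O(\alpha^4)$ in each higher degree. Taylor's formula therefore gives $f_\alpha/\phi=1+\kappa_3\alpha^3(z^3-3z)/6+O(\alpha^4)$ in $L^2(\phi)$. This implies \eqref{eq:local} with $h(z)=\kappa_3\delta^3(z^3-3z)/6$. As $\Sigma=6$ and $\kappa_3^2\delta^6/6=\lambda_\delta$, the first claim follows from Corollary~\ref{cor:1}.

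For fixed $\nu$, the kernel is bounded, and its expected oscillation when the center ranges over an interval of length $\varepsilon$ is $O(\varepsilon)$. Under these conditions, Theorem~2.8 of Randles \cite{Ran} states that substituting a $\sqrt n$-consistent estimator changes the statistic by the corresponding change in its mean function, up to $o_{\PP}(n^{-1/2})$. Under normality, one thus has
\[
U_{n,\nu}=\frac1n\sum_{j=1}^ng(Z_j)+o_{\PP}(n^{-1/2}),\qquad g(z)=\nu\Big\{\Phi\Big(\frac z{\sqrt{\nu-1}}\Big)-\frac12\Big\}-\sqrt{\frac\nu{2\pi}}\,z .
\]
Sheppard's formula and integration by parts give $\EE\{g(Z)^2\}=\nu^2\{\arcsin(1/\nu)-1/\nu\}/(2\pi)$ and $\EE\{g(Z)(Z^3-3Z)\}=\EE\{g'''(Z)\}=-(2\pi\nu)^{-1/2}$. Le Cam's third lemma yields the second claim.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:2}]
If $\rho<\infty$, then $\nu=o(n)$ and $N\sim\nu$. Hence $N/u_n^2\to\rho$ in all cases. By Theorem~\ref{thm:2}(a), it suffices to study $L_n$.

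Let $\rho=0$. For real $k\in[2,\beta)$, dominated convergence gives
\[
\EE\{|\tau_N(Z)|^k\}=N^{3k/2}\int_0^\infty(\tau_1^k)'(y)\,\PP(|Z|>y\sqrt N)\,\rd y\sim c_0N^{(3k-\beta)/2}\int_0^\infty\tau_1(y)^k\,\beta y^{-\beta-1}\,\rd y ,
\]
where the integral is finite because $k<\beta<3k$. For $k\in(2,\beta)$, the Lyapunov ratio is of order $(nN^{-\beta/2})^{1-k/2}\to0$. This proves the first claim.

Let $\rho>0$. Then $\tau_N(u_ny)/u_n^3=\tau_{N/u_n^2}(y)\to\tau_\rho(y)$ locally uniformly, and $n\,\PP(|Z|>u_ny)\to y^{-\beta}$ for $y>0$. In $n\,\EE[1-\cos\{t\tau_N(Z)/u_n^3\}]$, the event $\{|Z|\le\varepsilon u_n\}$ contributes at most $t^2n\,\ell(\varepsilon u_n)/u_n^6\le Ct^2\varepsilon^{6-\beta}$. This expression therefore converges to the integral in \eqref{eq:id}, which proves the second claim. The law \eqref{eq:id} has a nonzero L\'evy measure, so it is neither Gaussian nor degenerate. The last claim follows by passing to subsequences and using the convergence of types theorem.
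\end{proof}

\appendix

\section{Technical lemmas}\label{app:A}

The notation of Section~\ref{sec:7} and Assumptions~\ref{ass:1}--\ref{ass:2} remain in force. In the first two lemmas, $\nu_0\le\nu<n/2$, where $\nu_0$ is a sufficiently large constant that depends only on $F$.

\begin{lem}\label{lem:1}
One has $|\EE(\Thi)|\le Ce^{-c\nu}$ and $\Var(\Thi)\le Ce^{-c\nu}/n$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Almost surely, no $S_A=S_A(\bb Z)$ vanishes, and then $\Thi=-6\sqrt{2\pi N}\,R/\Delta$, where
\[
R=\binom n\nu^{-1}\sum_{|A|=\nu}\Psi(S_A),\qquad\Psi(s)=\lim_{y\to\infty}\frac1{2\pi\ii}\int_{t_0<|t|<y}e^{\ii ts}\,\frac{\rd t}t .
\]
The truncated integrals are bounded uniformly in $s$ and $y$. As $1/\Delta=n/(n-2\nu)\le2\nu+1$, it suffices to prove the two bounds for $R$. The first one follows from $|\EE\{\Psi(S_A)\}|\le C\int_{|t|>t_0}|\varphi(qt)|^\nu\,\rd t$ and \ref{ass:2}.

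Let $\mathcal{O}=\{(s,t):|s|>t_0,|t|>t_0\}$. Suppose that $(s',t')$ is the image of $(s,t)$ under a matrix whose entries lie in $[-1,1]$ and whose determinant is at least $1/4$. Then $\max(|s'|,|t'|)\ge t_0/8$ on $\mathcal{O}$, so that \ref{ass:2} gives
\begin{equation}\label{eq:decay}
\iint_{\mathcal{O}}|\varphi(s')\varphi(t')|^{\nu/10}\,\rd s\,\rd t\le Ce^{-c\nu}.
\end{equation}
The variance of $R$ is the average over all pairs $(A,A')$ of $\Cov\{\Psi(S_A),\Psi(S_{A'})\}$. With $\alpha_j=\ind_{\{j\in A\}}-p$ and $\alpha_j'=\ind_{\{j\in A'\}}-p$, this covariance is bounded in absolute value both by $C$ and by
\begin{equation}\label{eq:cov}
\iint_{\mathcal{O}}\Big|\prod_j\varphi(\alpha_js+\alpha_j't)-\prod_j\varphi(\alpha_js)\varphi(\alpha_j't)\Big|\,\frac{\rd s\,\rd t}{|st|}.
\end{equation}

Suppose first that $p\le1/4$. By a union bound, the proportion of pairs with $|A\cap A'|>3\nu/4$ is at most $2^\nu p^{3\nu/4}\le4p\,2^{-\nu/2}\le Ce^{-c\nu}/n$. Consider any other pair, so that $A\setminus A'$ and $A'\setminus A$ have at least $\nu/4$ elements each. The Cauchy--Schwarz inequality and $1-|\varphi(s)|^2\le s^2$ give $|\varphi(s+t)-\varphi(s)\varphi(t)|\le|st|$. By telescoping, the integrand in \eqref{eq:cov} is thus at most
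\[
\sum_j|\alpha_j\alpha_j'|\prod_{l<j}|\varphi(\alpha_ls+\alpha_l't)|\prod_{l>j}|\varphi(\alpha_ls)\varphi(\alpha_l't)| .
\]
For each $j$, at least $\nu/10$ elements of $A\setminus A'$ lie on the same side of $j$, and likewise for $A'\setminus A$. The product accompanying $|\alpha_j\alpha_j'|$ is therefore at most $|\varphi(s')\varphi(t')|^{\nu/10}$, with $s'\in\{qs-pt,qs\}$ and $t'\in\{qt-ps,qt\}$. The determinant is $\Delta$ or $q^2$, so \eqref{eq:decay} applies and \eqref{eq:cov} is at most $Ce^{-c\nu}\sum_j|\alpha_j\alpha_j'|$. The average of the last sum over all pairs is $n(2pq)^2\le4\nu^2/n$, which gives the result.

Now suppose that $p>1/4$. As $n<4\nu$, a bound of the form $Ce^{-c\nu}$ suffices. By Hoeffding's inequality for the hypergeometric law, one has $\nu/8\le|A\cap A'|\le3\nu/4$ except for a proportion of at most $2e^{-\nu/32}$ of the pairs. For the remaining pairs, bound the two products in \eqref{eq:cov} separately and use $|st|\ge t_0^2$. Then \eqref{eq:decay} applies to the first product with $(s',t')=(qs-pt,qs+qt)$, of determinant $q$, and to the second with $(s',t')=(qs,qt)$.
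\end{proof}

The next lemma is deterministic. Let $D_j(z)$ denote the value of $n\,\partial\Tlo/\partial x_j$ at the point obtained from $\bb x$ by replacing $x_j$ with $z$.

\begin{lem}\label{lem:2}
Let $\bb x\in\R^n$ be spread, $j\in\{1,\ldots,n\}$ and $z\in\R$.
\begin{itemize}\setlength\itemsep{0em}
\item[\upshape(a)] If $a(z)^2$ and all $a_l^2$ are at most $\varepsilon n$ for some $\varepsilon\le1/8$, then
\[
|D_j(z)-\tau_N'(z)|\le C\{\eta(\bb x)+\varepsilon\}\,\omega(z)+C\,\omega(z)^{1/2}\,\frac1n\sum_{l=1}^nw(x_l).
\]
\item[\upshape(b)] Suppose that $\Lambda=2\,\EE\{a(Z)^6\}+1$ is finite. If $a(z)^6$ and $\sum_la_l^6$ are at most $\Lambda n$, then
\[
|D_j(z)-\tau_N'(z)+3+3\gamma z|\le C\{\zeta(\bb x)^{1/2}+N^{-1/4}\}\,a(z)^2 .
\]
\item[\upshape(c)] Along any sequence of such $\bb x$ with $\sum_la_l^6\le\Lambda n$, $\zeta(\bb x)\to0$ and $N\to\infty$, one has $\Tlo(\bb x)\to\gamma$.
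\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
\emph{Step 1: An exact formula.} Let $B(s)=pe^{\ii qs}+qe^{-\ii ps}$ be the characteristic function of a centered Bernoulli variable. Conditioning $n$ independent Bernoulli variables on their sum gives the formula of Erd\H{o}s and R\'enyi \cite{ER}, namely
\begin{equation}\label{eq:ER}
\binom n\nu^{-1}\sum_{|A|=\nu}e^{\ii tS_A(\bb x)}=\kappa\sqrt{\frac N{2\pi}}\int_{-\pi}^\pi\prod_{l=1}^nB(tx_l+\theta)\,\rd\theta,\qquad\kappa^{-1}=\sqrt{2\pi N}\binom n\nu p^\nu q^{n-\nu}.
\end{equation}
By Stirling's formula, $\kappa=1+O(1/N)$. Define
\[
g_1(y)=2\sqrt N\sin\frac y{2\sqrt N}\cos\frac{\Delta y}{2\sqrt N},\qquad g_2(y)=\frac{4N}\Delta\sin\frac y{2\sqrt N}\sin\frac{\Delta y}{2\sqrt N},\qquad g_3(y)=3\int_0^yg_2(s)\,\rd s .
\]
For $k\in\{1,2,3\}$, and uniformly in $\Delta\in(0,1]$,
\begin{equation}\label{eq:g}
|g_k(y)|\le|y|^k,\qquad|g_k(y)-y^k|\le C|y|^{k+1}/\sqrt N .
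\end{equation}
From $B'(s)=-2pq\sin(s/2)e^{\ii\Delta s/2}$, one obtains
\begin{equation}\label{eq:B}
B'\Big(\frac y{\sqrt N}\Big)=-\frac{\sqrt N}n\,g_1(y)-\frac{\ii\Delta}{2n}\,g_2(y),\qquad\Im B\Big(\frac y{\sqrt N}\Big)=-\frac\Delta{6n\sqrt N}\,g_3(y).
\end{equation}

Substitute $(t,\theta)=(u,v)/\sqrt N$, and write $r^2=u^2+v^2$, $y_l=ux_l+v$ and $B_l=B(y_l/\sqrt N)$. The letter $\Pi$ denotes any product, over all but at most two indices $l$, of factors equal to $B_l$ or $\overline{B_l}$. Such products are set to zero outside the rectangle $\mathcal{D}=\{|u|\le t_0\sqrt N,|v|\le\pi\sqrt N\}$. Examples are $G=\prod_lB_l$ and $G_j=\prod_{l\ne j}B_l$. Telescoping $G_j-\overline{G_j}$ and using \eqref{eq:B} gives
\begin{equation}\label{eq:H}
\Im G_j=-\frac\Delta{6\sqrt N}\,H_j,\qquad H_j=\frac1n\sum_{l\ne j}g_3(y_l)\,\Pi_{jl},
\end{equation}
for some products $\Pi_{jl}$ of this type. Let $H$ be defined from $G$ in the same way. By \eqref{eq:ER},
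\begin{equation}\label{eq:Tlo}
\Tlo(\bb x)=\frac\kappa\pi\int_0^\infty\Big\{\int_\R H(u,v)\,\rd v\Big\}\frac{\rd u}u .
\end{equation}
In $\mathcal{D}$, it follows from \eqref{eq:B} and \eqref{eq:H} that
\begin{equation}\label{eq:dH}
n\,\frac{\partial H}{\partial y_j}=-\frac{6n}\Delta\,\Im\Big\{B'\Big(\frac{y_j}{\sqrt N}\Big)G_j\Big\}=3g_2(y_j)\Re G_j-g_1(y_j)H_j .
\end{equation}
The right-hand side is invariant under $(u,v)\mapsto(-u,-v)$, and $G_j$ and $H_j$ do not involve $x_j$. Differentiating \eqref{eq:Tlo} therefore gives $D_j(z)=D^{(1)}-D^{(2)}$, where
\[
D^{(1)}=\frac{3\kappa}{2\pi}\iint_{\R^2}g_2(uz+v)\Re G_j\,\rd u\,\rd v,\qquad D^{(2)}=\frac\kappa{2\pi}\iint_{\R^2}g_1(uz+v)H_j\,\rd u\,\rd v .
\]
The factor $\Delta$ has canceled exactly, which is why no restriction on $n-2\nu$ is needed.

\emph{Step 2: Bounds on the products.} It is claimed that on $\R^2$, with $\eta=\eta(\bb x)\ge N^{-1/4}$,
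\begin{equation}\label{eq:Pi}
|\Pi|\le e^{-cr^2},\qquad|\Pi-e^{-r^2/2}|\le C\eta\,e^{-cr^2}.
\end{equation}
One has $|B(s)|^2=1-4pq\sin^2(s/2)$. If $(u,v)\in\mathcal{D}$ and $x_l\in I_1\cup I_2$, then $|y_l|/\sqrt N\le\pi+1<2\pi$, so that $|B_l|\le\exp(-cy_l^2/n)$. By compactness, $(ux+v)^2+(ux'+v)^2\ge cr^2$ for all $x\in I_1$ and $x'\in I_2$. As $\Pi$ contains at least $\pi_0n-2$ factors from each interval, the first bound follows.

Next, both $B_l$ and $e^{-y_l^2/(2n)}$ are within $n^{-1}y_l^2\min(1,|y_l|/\sqrt N)$ of the real number $1-y_l^2/(2n)$. Furthermore, $|y_l|\le ra_l$ and $n^{-1}\sum_ly_l^2=r^2+u^2(m_2-1)+2uvm_1$. Compare $\Pi$ with $\prod_le^{-y_l^2/(2n)}$ factor by factor, noting that each omitted factor costs at most $r^2a_l^2/n$. This gives $|\Pi-e^{-r^2/2}|\le C(1+r)^3\eta^2$ on $\mathcal{D}$. The geometric mean of this bound and $2e^{-cr^2}$ yields the second inequality in \eqref{eq:Pi} on $\mathcal{D}$. Outside $\mathcal{D}$, it holds because $r\ge t_0\sqrt N$.

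\emph{Step 3: Proof of (a).} For any $z$ with $a(z)^2\le n/8$, one has
\begin{equation}\label{eq:env}
|g_1(uz+v)|\le C(1+r)\,\omega(z)^{1/2},\quad|g_2(uz+v)|\le C(1+r)^2\omega(z),\quad|g_3(uz+v)|\le C(1+r)^3w(z).
\end{equation}
If $z^2\le N$, this follows from \eqref{eq:g}. If $z^2>N$, then $pq<1/8$ and hence $\Delta>1/2$, so that $|g_1|\le2\sqrt N$, $|g_2|\le8N$ and $|g_3(y)|\le24N|y|$. From \eqref{eq:H}, \eqref{eq:Pi} and \eqref{eq:env},
\[
|D^{(2)}|\le C\,\omega(z)^{1/2}\,\frac1n\sum_lw(x_l).
\]
In $D^{(1)}$, replacing $\kappa\Re G_j$ by $e^{-r^2/2}$ produces an error of at most $C\eta\,\omega(z)$. Because
\[
g_2(y)=(2N/\Delta)\{\cos(py/\sqrt N)-\cos(qy/\sqrt N)\},
\]
the remaining Gaussian integral is explicit. With $s=(1+z^2)/(2N)$, it equals
\[
\frac{6N}\Delta\big(e^{-p^2s}-e^{-q^2s}\big)=6Ne^{-p^2s}\int_0^se^{-x}e^{2px}\,\rd x=6N(1-e^{-s})\{1+O(\varepsilon)\},
\]
where the last step uses $ps=(1+z^2)/(2nq)\le\varepsilon$. As $6N(1-e^{-s})=\tau_N'(z)+3+O\{\omega(z)/N\}$, one obtains
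\begin{equation}\label{eq:D1}
|D^{(1)}-\tau_N'(z)-3|\le C(\eta+\varepsilon)\,\omega(z).
\end{equation}
This proves (a), the constant $3$ being absorbed because $\omega\ge1$ and $w\ge1$.

\emph{Step 4: Proof of (b) and (c).} Set $\zeta^*=\zeta(\bb x)^{1/2}+N^{-1/4}$. The moment bound implies that $\zeta(\bb x)\le C$, $\eta\le C\zeta^*$ and $\max_la_l^3/n\le Cn^{-1/2}$. It also shows that \eqref{eq:D1} applies with $\varepsilon=\Lambda^{1/3}n^{-2/3}\le C\zeta^*$. By \eqref{eq:g}, \eqref{eq:H} and \eqref{eq:Pi},
\begin{equation}\label{eq:Happrox}
\big|H_j-(\gamma u^3+3u^2v+v^3)e^{-r^2/2}\big|\le C\zeta^*e^{-cr^2},
\end{equation}
and the same holds for $H$. Using \eqref{eq:g} for $g_1$, one finds that $D^{(2)}$ is within $C\zeta^*a(z)^2$ of
\[
\frac1{2\pi}\iint_{\R^2}(uz+v)(\gamma u^3+3u^2v+v^3)e^{-r^2/2}\,\rd u\,\rd v=3\gamma z+6 .
\]
Together with \eqref{eq:D1}, this proves (b).

The inner integral in \eqref{eq:Tlo} vanishes at $u=0$ by \eqref{eq:ER}. By \eqref{eq:dH}, one has $|\partial H/\partial u|=|\sum_jx_j\,\partial H/\partial y_j|\le Ce^{-cr^2}$ in $\mathcal{D}$. The inner integral is thus bounded by $C\min(u,e^{-cu^2})$, and it converges to $\sqrt{2\pi}\,\gamma u^3e^{-u^2/2}$ by \eqref{eq:Happrox}. Dominated convergence gives (c).
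\end{proof}

The last lemma is a standard desymmetrization argument.

\begin{lem}\label{lem:3}
For each $n$, let $W_n$ and $W_n'$ be iid random vectors in a finite-dimensional normed space, which may depend on $n$. If $\|W_n-W_n'\|\to0$ in probability, then $\|W_n-b_n\|\to0$ in probability for some constant vectors $b_n$. If $W_n$ and $-W_n$ have the same law, one can take $b_n=0$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
By Fubini's theorem, there is a value $b_n$ of $W_n'$ such that $\EE\{\min(1,\|W_n-b_n\|)\}\le\EE\{\min(1,\|W_n-W_n'\|)\}\to0$. In the symmetric case, $\|W_n+b_n\|\to0$ in probability as well, so that $\|b_n\|\to0$.
\end{proof}

\end{document}
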